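\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Targeted promotions of new products on networks\\ with delayed sales data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how quickly a firm must learn who has bought its new product for this information to help a promotion. We use the Bass model on networks of bounded degree. The firm can boost the external and internal influences on each consumer separately, and it observes the adoptions after a delay~$D$. For the square-root response to spending, and external influences of order $\eps\to0$, we determine the unit margin that is needed to net a fixed share of the value of the market. We do so up to constant factors, uniformly in~$D$, on every infinite homogeneous (unimodular vertex-transitive) network. On the square lattice, this margin is of order $\log^2(1/\eps)$ with real-time data and $\log^3(1/\eps)$ with no data, and a delay of $\eps^{\beta}$ with $\beta<1/2$ already forfeits the gain. Among these networks, real-time data are worth an unbounded factor if and only if the network is recurrent, and targeting is always worth an unbounded factor. For a broad class of concave responses, a series test decides whether word of mouth can replace advertising. The test is the same for all $D>0$, and changes at $D=0$.
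\end{abstract}

\section{Introduction}

In the Bass model~\cite{Bass}, a consumer adopts a new product because of \emph{external influences}, such as advertising, or because of \emph{internal influences} by earlier adopters. Recently, Fibich and Golan~\cite{FG} formulated the optimal promotion problem for this model on networks, with a separate control for each kind of influence. They proved that on an infinite homogeneous complete network, nothing is gained by treating two halves of the population differently. They left open whether their findings extend to other networks, as well as the analysis of promotions that react to the realized adoptions.

A firm that knows the network can direct its incentives to the neighbors of recent buyers. To do that, it has to know who these buyers are, and sales data take time to arrive.

\begin{question}\label{q:main}
How fresh must the sales data be in order to improve a targeted promotion, and how does the answer depend on the network?
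\end{question}

We answer this question, up to constant factors, on infinite homogeneous networks with weak external influences. In this regime, the product has to travel far from a few early adopters. We also determine when it can do so at a bounded cost per consumer and with no advertising.

\subsection{Literature review}

Optimal advertising in compartmental Bass models goes back to Horsky and Simon~\cite{HS}. Fruchter et al.~\cite{FPV} studied feedback policies in such a model, and Kandhway and Kuri~\cite{KK} optimized direct and word-of-mouth controls for different degree classes. These models are deterministic, so that sales data reveal nothing that could not be predicted. The closest work to ours is~\cite{FG}, whose dynamics, profit functional, and response functions we use. Its Section~10 formulates a feedback problem for uniform promotions without delay, and does not solve it.

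On stochastic networks, Banerjee et al.~\cite{BGDS} controlled the \emph{external} infection rates. They showed that on rings and grids, a policy that ignores the state is optimal up to logarithmic factors. Aldous~\cite{Aldous} considered agents who pay for their own \emph{internal} rates, with all agents using the same rate in equilibrium. Lin et al.~\cite{LCL} gave algorithms for choosing a fixed set of nodes to make more receptive. Feedback has also been used to accelerate evolutionary dynamics~\cite{ZCF} and to cure epidemics~\cite{DOT}, where imperfect observations can be very costly~\cite{HC}. We know of no earlier matching bounds for time-varying control of the internal rates of individual nodes, with or without a delay.

\subsection{Methodological contributions}

The master equations and the maximum principle of~\cite{FG} become tractable through symmetry, which targeting destroys. Instead, we construct one promotion and prove that no other does much better.

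The construction collects the product, and then distributes it, along a hierarchy of paths. Such hierarchies are familiar from transport networks with concave costs~\cite{Gilbert} and from optimal channel networks~\cite{OCN}. The new element is the schedule along each path. To move the product $m$ steps without seeing it, the firm promotes about $\log m$ consecutive nodes at a time.

The main step is to prove that this logarithm cannot be avoided by any promotion (Lemma~\ref{lem:cross}). We split the transmissions into a slow background and a sparse set of fast ones, in the spirit of sprinkling in percolation~\cite{Grimmett}. Conditionally on the background, crossing an annulus of an arbitrary network reduces to a one-dimensional counting problem. A Hardy--Littlewood maximal inequality then combines the different scales. The resulting series test resembles the explosion criteria for uncontrolled first-passage percolation on trees~\cite{PP}.

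\subsection{Characteristics of targeted promotions}

The following statements concern infinite homogeneous networks, the square-root response, and external influences of order $\eps\to0$. The \emph{required margin} is the income per sale at which the firm can net a given fraction of the value of the market. We write $L:=\log(1/\eps)$.

\begin{enumerate}
\item \emph{Real-time data lower the required margin by a factor of order $L^{2/3}$ on the line, and of order~$L$ on the square lattice.}

With such data, the firm pays only for the node that the product is about to enter.

\item \emph{Data that arrive after a fixed delay are worth only a bounded factor.}

The product is pushed so fast that its reported position is obsolete. The same holds for a delay of $\eps^\beta$, if $\beta<2/3$ on the line and $\beta<1/2$ on the square lattice. Both exponents are sharp.

\item \emph{Targeting is worth an unbounded factor, even with no data.}

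Thus, on sparse networks, it pays to treat identical consumers differently.

\item \emph{If the promotion must be uniform, even real-time data are worth only a bounded factor.}
\end{enumerate}

These are statements about orders of magnitude. The constants in our proofs are large, and we do not compute the optimal promotion itself.

\subsection{Effect of network structure on targeted promotions}

In the same setting, the required margin stays bounded as $\eps\to0$ if and only if the random walk on the network is transient. In that case the firm needs neither advertising nor data. On a complete network of any size, the required margin is at least of order~$L^2$. Hence, for small~$\eps$, the cubic lattice is a better market than the complete network. This comparison uses the convention of~\cite[Section~8]{FG} that spending on a consumer raises that consumer's receptivity to peers.

\subsection{Paper organization}

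Section~\ref{sec:model} presents the model, and Section~\ref{sec:general} the two main bounds. We consider complete networks in Section~\ref{sec:complete}, and answer Question~\ref{q:main} in Section~\ref{sec:hom}. Section~\ref{sec:response} gives the series test for general responses. The longer proofs are in the appendices.

\section{Model formulation}\label{sec:model}

A \emph{network} is a connected undirected graph with at least two nodes, whose degrees are at most $\Delta<\infty$. The ball of radius~$r$ around node~$j$ is denoted by $B(j,r)$. We consider two kinds of networks, each with a typical consumer~$o$.
\begin{enumerate}
\item Finite networks. Here $o$ is a uniformly random node, independent of everything else.
\item Infinite \emph{homogeneous} networks, i.e., unimodular vertex-transitive graphs. These include $\mathbb{Z}^d$, regular trees, and all Cayley graphs of infinite finitely generated groups. Here $o$ is a fixed node.
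\end{enumerate}

Let $X_j(t)=1$ if $j$ has adopted by time~$t$, and $X_j(t)=0$ otherwise. Initially there are no adopters. The firm spends at rates $s_p^j(t),s_q^j(t)\ge0$ on the external and internal influences on~$j$, and a nonadopter~$j$ adopts at the rate
\begin{equation}\label{eq:rate}
\lambda_j(t)=\eps\,p\big(s_p^j(t)\big)+\frac{q\big(s_q^j(t)\big)}{\deg j}\sum_{k\sim j}X_k(t).
\end{equation}
The responses $p,q:[0,\infty)\to(0,\infty)$ are nondecreasing and concave, and for some $0<a<1$,
\begin{equation}\label{eq:elastic}
q(\lambda s)\le\lambda^a q(s),\qquad \lambda\ge1,\quad s\ge0.
\end{equation}
The main example is the square-root response
\begin{equation}\label{eq:sqrt}
p(s)=p_0+b_p\sqrt s,\qquad q(s)=q_0+b_q\sqrt s,\qquad p_0,q_0,b_p,b_q>0.
\end{equation}
The $k$th-root and logarithmic responses of~\cite{FG} also satisfy~\eqref{eq:elastic}, since for them $\sup_s sq'(s)/q(s)<1$.

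We realize~\eqref{eq:rate} by giving each node and each directed edge an independent unit-rate Poisson process of points $(t,y)\in(0,\infty)^2$. A point of node~$j$ is a \emph{hit} if $y\le\eps p(s_p^j(t))$. A point of the edge $k\to j$ is an \emph{arrow} if $y\le q(s_q^j(t))/\deg j$. A \emph{chain} is a finite walk along arrows with increasing times. Then $X_j(t)=1$ if a hit, followed by a possibly empty chain, leads to~$j$ by time~$t$.

Let $\mathcal F_t$ be generated by the points up to time~$t$ and by an independent randomization that the firm performs at time~$0$. A promotion ${\bf s}=(s_p^j,s_q^j)_j$ has \emph{delay} $D\in[0,\infty]$ if its restriction to $t\le D$ is $\mathcal F_0$-measurable and, when $D<\infty$, the process $t\mapsto{\bf s}(t+D)$ is predictable. Thus, $D=0$ is real-time feedback, and $D=\infty$ is open-loop control. This definition lets the firm observe more than sales. The promotions that we construct only use the identities of the adopters.

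A promotion is \emph{uniform} if it does not depend on~$j$, and \emph{targeted} if it may depend on~$j$. On infinite networks we require the joint law of the promotion and the points to be invariant under automorphisms, so that $o$ is indeed typical. The realized promotion may still be highly non-uniform. On both kinds of networks, the \emph{mass-transport principle}
\begin{equation}\label{eq:mtp}
\E\sum_jF(o,j)=\E\sum_jF(j,o)
\end{equation}
holds for random $F\ge0$, whose law in the infinite case is invariant under automorphisms~\cite[Chapter~8]{LP}.

Let $f(t):=\E X_o(t)$ and $\bar s(t):=\E[s_p^o(t)+s_q^o(t)]$. The profit per consumer is
\[
\Pi:=\gamma\int_0^Te^{-\theta t}\,df(t)-\int_0^Te^{-\theta t}\,\bar s(t)\,dt,
\]
where $\gamma>0$ is the income per sale, $\theta\ge0$ is the discount rate, and $0<T\le\infty$ is the planning horizon. If $T=\infty$, we assume that $\theta>0$. Let $\Pi^{\rm opt}$ be the supremum of~$\Pi$ over a given class of promotions. Then $\Pi^{\rm opt}/\gamma\in[0,1]$ is nondecreasing in~$\gamma$. The \emph{required margin} is
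\[
\gamma_\alpha:=\inf\{\gamma\ge1:\ \Pi^{\rm opt}\ge\alpha\gamma\},\qquad0<\alpha<1.
\]

\begin{lemma}\label{lem:profit}
There are $t_1$ and $C$, which depend only on $\alpha,\theta,T$, such that every promotion with $\Pi\ge\alpha\gamma$ satisfies $f(t_1)\ge\alpha/2$ and $\int_0^{t_1}\bar s\le C\gamma t_1$.
\end{lemma}
\begin{proof}
Take $t_1=T$ if $T<\infty$, and $e^{-\theta t_1}=\alpha/2$ otherwise. The revenue is at most $\gamma(f(t_1)+\alpha/2)$, and the discounted cost is at most~$\gamma$.
\end{proof}

\section{Targeted promotions on general networks}\label{sec:general}

Let $V(r)\ge1$ be a nondecreasing function, which will bound the sizes of the balls. Radii are positive integers. For a spending rate $\sigma\ge1$ per consumer and a delay~$D$, define
\begin{equation}\label{eq:W}
m(r):=\max\Big\{1,\ \min\big\{r,\ D\,q(\sigma V(r))\big\}\Big\},\qquad
\ell(r):=1+\log m(r),\qquad W_\sigma(r):=\frac{V(r)}{\ell(r)}.
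\end{equation}
For the class of uniform promotions, we set $W_\sigma\equiv1$ instead. In both cases, let
\[
\tau(\sigma,R):=\sum_{r=1}^R\frac1{q\big(\sigma W_\sigma(r)\big)}.
\]

To interpret these quantities, suppose that the product is at distance~$r$ from a typical consumer. The firm can then pool the budgets of about $V(r)$ consumers on a single path. The product advances roughly $m(r)$ steps before its position is reported, and so the pooled budget has to be shared by $\ell(r)$ nodes. The resulting speed is $q(\sigma W_\sigma(r))$, and $\tau$ is the travel time. The following two theorems make this precise.

\begin{theorem}\label{thm:upper}
Consider a network in which $|B(j,r)|\le V(r)$ for all $j$ and~$r$. Let $\sigma\ge1$, $t>0$, and $D\in[0,\infty]$. Every promotion with delay~$D$ and $\int_0^t\bar s\le\sigma t$ satisfies
\[
f(t)\le\eps\,p(\sigma)\,t\,V(R)+\frac{C(1+t)}{\tau(\sigma,R)},\qquad R=1,2,\dots,
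\]
where $C$ depends only on $\Delta$ and~$q$. For uniform promotions, this holds with $W_\sigma\equiv1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider a network in which $|B(j,r)|\ge V(r)$ for all $j$ and~$r$. Let $\sigma,R\ge1$, $s_0\ge0$, $t_0,\delta>0$, and $D\in[0,\infty]$. There is a promotion with delay~$D$ that only advertises, uniformly at the rate~$s_0$, until time~$t_0$, afterwards only boosts peer effects, with $\bar s\le\sigma$, and satisfies
\[
f\big(t_0+C\tau(\sigma,R)\big)\ge1-\delta-\frac1{\eps\,p(s_0)\,t_0\,V(R)},
\]
where $C$ depends only on $\Delta$ and~$\delta$. With $W_\sigma\equiv1$, this is achieved by a uniform open-loop promotion.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

If the balls grow fast enough, a bounded number of spontaneous adopters in the whole population is sufficient. No symmetry is needed for this conclusion.

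\begin{corollary}\label{cor:finite}
Assume~\eqref{eq:sqrt}. Consider a network with $M$ nodes in which $|B(j,r)|\ge\min\{M,\kappa r^d\}$ for all $j$ and~$r$, where $\kappa>0$ and $d>2$. For every $\delta>0$ there is a constant~$C$, which depends only on $\delta,\Delta,\kappa,d,p,q,\theta,T$, such that if $\eps M\ge C$, an open-loop promotion with no advertising earns $\Pi\ge(1-\delta)\gamma-C$.
\end{corollary}
\begin{proof}
Let $V(r)=\max\{1,\min\{M,\kappa r^d\}\}$, and let $R$ be minimal with $V(R)=M$. Since $\ell(r)\le1+\log r$, we have $\tau(\sigma,R)=O(\sigma^{-1/2})$, uniformly in~$M$. Fix $0<t_0\le T/2$ with $e^{-2\theta t_0}\ge1-\delta/3$. Apply Theorem~\ref{thm:lower} with $D=\infty$, $s_0=0$, and $\delta/3$, taking $\sigma$ so large that the promotion can be stopped by time~$2t_0$.
\end{proof}

\section{Targeted promotions on complete networks}\label{sec:complete}

On a complete network, all nonadopters see the same fraction of adopters. Hence, there is no front on which to concentrate the budget.

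\begin{theorem}\label{thm:complete}
On a complete network with any number $M\ge2$ of nodes, every promotion with $\int_0^t\bar s\le\sigma t$, and with any delay, satisfies
\[
f(t)\le\frac{t\big(p(\sigma)+2q(\sigma)\big)}{\log(1+1/\eps)}.
\]
In particular, under~\eqref{eq:sqrt} and for $\eps<1$, we have $\gamma_\alpha\ge c\log^2(1/\eps)$, where $c>0$ is independent of $M$, $D$, and~$\eps$.
\end{theorem}
\begin{proof}
Let $\phi:=\frac1M\sum_jX_j$ and $U:=\log(1+\phi/\eps)$. An adoption increases $U$ by at most $1/(M(\eps+\phi))$. The total adoption rate is at most $\sum_j\big(\eps p(s_p^j)+2\phi q(s_q^j)\big)$. Therefore, by Jensen's inequality, $\E U(t)\le t(p(\sigma)+2q(\sigma))$. By concavity, $U\ge\phi\log(1+1/\eps)$, which gives the first claim. The second follows from Lemma~\ref{lem:profit}, applied with~$\alpha/2$.
\end{proof}

Thus, when $\eps$ is a large multiple of $1/M$, the required margin is bounded on three-dimensional tori, but is at least of order $\log^2M$ on complete networks.

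\section{Targeted promotions on infinite homogeneous networks}\label{sec:hom}

From now on the network is infinite and homogeneous, and $V(r):=|B(o,r)|$, so that Theorems~\ref{thm:upper} and~\ref{thm:lower} both apply. We recall the following results of Gromov, Trofimov, Varopoulos, and others; see~\cite[Section~5]{Woess}. Either $V(r)\asymp r^d$ for an integer $d\ge1$, or $V(r)/r^n\to\infty$ for all~$n$, in which case we set $d=\infty$. The simple random walk is recurrent if and only if $d\le2$. We refer to $d$ as the \emph{dimension} of the network.

Let $\log^+x:=\log\max\{x,1\}$, and
\[
L:=\log(1/\eps),\qquad J_\beta:=1+\log^+\!\big(\min\{D,1\}\,\eps^{-\beta}\big).
\]

\begin{theorem}\label{thm:rates}
Consider an infinite homogeneous network of dimension~$d$, with the square-root response~\eqref{eq:sqrt}. Let $0<\alpha<1$. As $\eps\to0$, uniformly in $D\in[0,\infty]$, the required margin for targeted promotions with delay~$D$ satisfies
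\[
\gamma_\alpha\asymp
\begin{cases}
\big(J_{2/3}/\eps\big)^{2/3},& d=1,\\[2pt]
L^2+J_{1/2}^{\,3},& d=2,\\[2pt]
1,& 3\le d\le\infty.
\end{cases}
\]
For uniform promotions, the order of $\gamma_\alpha$ does not depend on~$D$, and $\gamma_\alpha\to\infty$. This order is $\eps^{-2/(d+1)}$ if $d<\infty$, and $L^2$ if $V$ grows exponentially. The implied constants depend on the network and on $\alpha,p,q,\theta,T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rates}.
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
Network&Uniform&Targeted, fixed $0<D\le\infty$&Targeted, $D=0$\\\hline
$\mathbb{Z}$&$\eps^{-1}$&$\eps^{-2/3}L^{2/3}$&$\eps^{-2/3}$\\
$\mathbb{Z}^2$&$\eps^{-2/3}$&$L^3$&$L^2$\\
$\mathbb{Z}^d$, $d\ge3$&$\eps^{-2/(d+1)}$&$1$&$1$\\
Regular tree of degree $\ge3$&$L^2$&$1$&$1$
\end{tabular}
\caption{Order of the required margin as $\eps\to0$, for the square-root response.}
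\end{table}

\subsection{The value of sales data}

We can now answer Question~\ref{q:main}.

\begin{corollary}\label{cor:data}
Assume the conditions of Theorem~\ref{thm:rates}, and consider targeted promotions.
\begin{enumerate}
\item The ratio of the required margins for $D=\infty$ and for $D=0$ is unbounded as $\eps\to0$ if and only if the network is recurrent.
\item Let $\beta_*=2/3$ if $d=1$ and $\beta_*=1/2$ if $d=2$. If $D=O(\eps^{\beta_*})$, the required margin has the same order as for $D=0$. If $D\ge\eps^\beta$ for a fixed $\beta<\beta_*$, it has the same order as for $D=\infty$.
\item Let the network be recurrent, and fix $D>0$ and $0<\delta<1$. For all sufficiently small~$\eps$, there is a margin~$\gamma$ at which $\Pi^{\rm opt}\ge(1-\delta)\gamma$ with real-time data, but $\Pi^{\rm opt}<\delta\gamma$ with delay~$D$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $J_{\beta_*}\asymp1$ when $D=O(\eps^{\beta_*})$, and $J_{\beta_*}\asymp L$ when $D\ge\eps^\beta$. This gives the first two claims. For the third, take $\gamma$ strictly between $\gamma_{1-\delta}$ for real-time data and $\gamma_\delta$ for delay~$D$.
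\end{proof}

\subsection{Suboptimality of uniform promotions}

\begin{corollary}\label{cor:uniform}
Assume the conditions of Theorem~\ref{thm:rates}, and fix $0<\delta<1$. For all sufficiently small~$\eps$, there is a margin~$\gamma$ at which $\Pi^{\rm opt}\ge(1-\delta)\gamma$ for targeted open-loop promotions, but $\Pi^{\rm opt}<\delta\gamma$ for uniform promotions, even with real-time data.
\end{corollary}
\begin{proof}
In every dimension, the ratio of the uniform $\gamma_\delta$ to the targeted open-loop $\gamma_{1-\delta}$ tends to infinity.
\end{proof}

Therefore, the optimality of uniform promotions on the infinite complete network~\cite[Section~8]{FG} does not extend to individually targeted promotions on any infinite homogeneous network of finite degree.

\section{General models for the impact of promotions}\label{sec:response}

We now allow any responses that satisfy the assumptions of Section~\ref{sec:model}, and ask whether a profit can be made when the external influences are arbitrarily weak. Let
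\[
\Sigma_0:=\sum_{r=1}^\infty\frac1{q\big(V(r)\big)},\qquad
\Sigma_D:=\sum_{r=1}^\infty\frac1{q\big(V(r)/(1+\log r)\big)},\quad0<D\le\infty.
\]

\begin{theorem}\label{thm:test}
Consider targeted promotions with a fixed delay $D\in[0,\infty]$ on an infinite homogeneous network.
\begin{enumerate}
\item If $\Sigma_D=\infty$, then $\lim_{\eps\to0}\Pi^{\rm opt}=0$ for every~$\gamma$.
\item If $\Sigma_D<\infty$, then for every $\delta>0$ there is a constant~$C$ such that for all $\eps,\gamma>0$, some promotion with no advertising earns $\Pi\ge(1-\delta)\gamma-C$.
\end{enumerate}
For uniform promotions, the conclusion of the first case always holds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

In the second case, we say that \emph{word of mouth can replace advertising}.

\begin{corollary}
Assume the conditions of Theorem~\ref{thm:test}.
\begin{enumerate}
\item If $q(s)=q_0+b_qs^{1/k}$ with $k>1$, word of mouth can replace advertising if and only if $d>k$. For the square-root response, this means that the network is transient.
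\item If $q(s)=q_0+b_q\log(1+s)$, word of mouth cannot replace advertising.
\item If $q(s)=(s+e^6)^{1/2}\log^{3/2}(s+e^6)$ and the network is $\mathbb{Z}^2$, word of mouth can replace advertising if and only if $D=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, both series converge exactly when $d>k$. In the second, $q(V(r))=O(r)$, since $V(r)\le(\Delta+1)^r$. In the third, $q$ is concave and satisfies~\eqref{eq:elastic} with $a=3/4$. The terms of the series are of order $1/(r\log^{3/2}r)$ for $D=0$, and $1/(r\log r)$ for $D>0$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first note two properties of~\eqref{eq:W}. Multiplying $r$ by $\lambda_1\ge1$ and $\sigma V(r)$ by $\lambda_2\ge1$ multiplies $m$ by at most $\lambda_1\lambda_2$, and hence multiplies $\ell$ by at most $(1+\log\lambda_1)(1+\log\lambda_2)$. Since $1+\log\lambda\le\lambda$,
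\begin{equation}\label{eq:Wprop}
W_\sigma(r)\le2W_\sigma(r')\quad(r\le r'\le2r),\qquad
W_\sigma(r)\le(1+\log\lambda)W_{\lambda\sigma}(r)\quad(\lambda\ge1).
\end{equation}

We may assume that the promotion vanishes after time~$t$. By~\eqref{eq:mtp} and Jensen's inequality, the expected number of hits in $B(o,R)$ by time~$t$ is at most $\eps p(\sigma)tV(R)$. Let $\mathcal E$ be the event that a chain leads from outside $B(o,R)$ to~$o$ by time~$t$. It remains to prove that
\begin{equation}\label{eq:goal}
\PP(\mathcal E)\,\tau(\sigma,R)\le C(1+t).
\end{equation}

We use the following time change. Let $u(\cdot)$ be the integral of a predictable, locally integrable process~$u'$ that is bounded away from zero. The predictable map $(t',y)\mapsto(u(t'),y/u'(t'))$ preserves Lebesgue measure. Hence, the images of our point processes have Lebesgue compensators in the time-changed filtration~$(\mathcal G_u)$. They are therefore independent unit-rate Poisson processes with respect to this filtration~\cite[Theorem~II.4.8]{JS}. We call $u$ the \emph{clock}, and $y/u'$ the \emph{mark}.

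For a uniform promotion, take $u'=q(s_q)$. Every arrow has a mark of at most~$1$. The expected number of chains with $R$ arrows that end at~$o$ before the clock reaches $u_0:=R/(2e\Delta)$ is at most $(\Delta u_0)^R/R!\le2^{-R}$. Since $\E u(t)\le tq(\sigma)$, we have $\PP(\mathcal E)\le2^{-R}+2e\Delta tq(\sigma)/R$. This proves~\eqref{eq:goal} with $\tau=R/q(\sigma)$.

For targeted promotions, we measure the spending near~$o$ by
\[
s^*:=\max_{1\le r\le R}\frac1{V(2r)}\sum_{j\in B(o,r)}s_q^j,\qquad
h:=\max\{1,s^*/\sigma\},\qquad\Phi(t'):=\int_0^{t'}h^a .
\]

\begin{lemma}\label{lem:max}
$\E\Phi(t)\le t/(1-a)$.
\end{lemma}
\begin{proof}
Fix a time and $x>0$. Call a ball $B(z,r)$ with $r\le R$ \emph{heavy} if $\sum_{j\in B(z,r)}s_q^j>xV(2r)$. Select disjoint heavy balls greedily, in decreasing order of radius, breaking ties by independent uniform labels of the centers. This rule is invariant. It is also well defined on infinite networks, since a graph of bounded degree almost surely has no infinite path with decreasing labels.

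If $s^*>x$, a heavy ball around~$o$ meets a selected ball $B(z,r_z)$ whose radius is at least as large, and so $o\in B(z,2r_z)$. Using~\eqref{eq:mtp} twice, and the disjointness of the selected balls,
\[
\PP(s^*>x)\le\E\big[V(2r_o);\ o\text{ selected}\big]
\le\frac1x\,\E\Big[\sum_{j\in B(o,r_o)}s_q^j;\ o\text{ selected}\Big]\le\frac{\bar s}x.
\]
Therefore, $\E h^a\le1+\int_1^\infty\PP(s^*>\sigma y^{1/a})\,dy\le1+\frac a{1-a}\frac{\bar s}\sigma$. Integrating in time gives the result.
\end{proof}

Fix $r\le R/2$, and condition on~$o$. Let
\[
m:=m(4r),\qquad\ell:=\ell(4r),\qquad S:=\sigma W_\sigma(4r),\qquad v_r:=q(S),\qquad c:=\frac1{8e^3\Delta^4},
\]
and use the clock $u=v_r\Phi$. The \emph{outer} and \emph{inner spheres} are the sets of nodes at distance $2r$ and~$r$ from~$o$. An \emph{$r$-crossing} is a chain within $B(o,2r)$ from the outer sphere to the inner one.

\begin{lemma}\label{lem:cross}
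For every $u_0\ge0$, the conditional probability given $\mathcal G_{u_0}$ that an $r$-crossing occurs during the clock interval $I=(u_0,u_0+cr)$ is at most $\eta_r:=3e^{-\sqrt r/17}$.
\end{lemma}
\begin{proof}
Let $\beta_j:=s_q^j/(hS)$. Since $\sum_{j\in B(o,2r)}s_q^j\le h\sigma V(4r)=hS\ell$, and by~\eqref{eq:elastic},
\[
\sum_{j\in B(o,2r)}\beta_j\le\ell,\qquad q(s_q^j)\le q(hS)\max\{1,\beta_j\}\le v_rh^a(1+\beta_j).
\]
Consider the points of the edges $k\to j$ within $B(o,2r)$. Call a point \emph{slow} if its mark is at most~$1$, and \emph{fast} if its mark is in $(1,1+\beta_j/\deg j]$. Every arrow is slow or fast. The slow points have rate~$1$ on each edge, and the total rate of the fast points is at most~$\ell$.

\emph{Step 1: The slow points.} Consider walks within $B(o,2r)$ that start on the outer sphere, and in which each step either uses a slow point or is a \emph{jump} to a neighbor. The slow points must have increasing times in~$I$, and the jumps are unrestricted. Let $N(j,u)$ be the least number of jumps in such a walk to~$j$ that only uses points before clock time~$u$. This function is determined by the slow points, and is nonincreasing in~$u$.

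Let $n_*:=\lceil r/2\rceil$. A walk to the inner sphere has at least $r$ steps. If it has fewer than $n_*$ jumps, then at least $n_*$ of its last $r$ steps use slow points. There are at most $\Delta^{2r}$ choices for these $r$ steps, and at most $2^r$ choices of $n_*$ of them. Hence, the probability that such a walk exists is at most
\begin{equation}\label{eq:count}
(2\Delta^2)^r\frac{(cr)^{n_*}}{n_*!}\le(2\Delta^2)^r(2ec)^{r/2}=e^{-r}.
\end{equation}

\emph{Step 2: Reduction to a counter.} The \emph{level} of a fast point of the edge $k\to j$ at clock time~$u$ is $N(k,u)$. Start a counter at~$0$, and increase it by one whenever a fast point in~$I$ has a level equal to the current value of the counter. Let $Y$ be its final value. We claim that outside the event in Step~1, a crossing implies that $Y\ge n_*$.

Let the crossing be $j_0\to\dots\to j_n$, with clock times $u_1<\dots<u_n$. Set $u_{n+1}:=u_0+cr$ and $N_i:=N(j_{i-1},u_i)$. Then $N_1=0$ and $N_{n+1}\ge n_*$. Appending a jump shows that $N_{i+1}\le N_i+1$. If the $i$th arrow is slow, appending it shows that $N_{i+1}\le N_i$. Therefore, for each $l<n_*$, the first $i$ with $N_{i+1}>l$ gives a fast point of level~$l$. These points occur in the order of their levels, which proves the claim.

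\emph{Step 3: The counter.} If $m=1$, then $\ell=1$. The probability of $n_*$ fast points in~$I$ is then at most $(cr)^{n_*}/n_*!\le e^{-r}$, and we are done.

Let $m>1$. By~\eqref{eq:W} and~\eqref{eq:elastic}, $m\le Dq(\ell S)\le D\ell v_r$. Divide $I$ into $n_0:=\lceil cr\ell/m\rceil$ pieces of equal length $b:=cr/n_0\le Dv_r$. The clock runs at a speed of at least~$v_r$, and so each piece lasts at most $D$ units of real time. \emph{Because of the delay, the functions $\beta_j$ on a piece are determined at its beginning.}

Enlarge $(\mathcal G_u)$ by all the slow points, past and future. The points with marks above~$1$ remain Poisson in the enlarged filtration. Hence, conditionally on this filtration at the beginning of a piece, the numbers of fast points of the different levels in the piece are independent Poisson variables. Their means $A_l$ have a sum of at most~$b\ell$. For the increment~$\xi$ of the counter over the piece to be at least~$n$, each of $n$ specified levels must receive a point. By Jensen's inequality, the conditional probability of this is at most
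\[
\prod_l\big(1-e^{-A_l}\big)\le\exp\Big(-\sum_le^{-A_l}\Big)\le\exp\big(-ne^{-b\ell/n}\big),
\]
where $l$ runs over these $n$ levels. For $n\ge2b$, this is at most $e^{-\mu n}$, where $\mu:=e^{-\ell/2}$. Thus, $\xi-2b$ is conditionally dominated by an exponential variable of rate~$\mu$, and the conditional mean of $e^{\mu\xi/2}$ is at most $2e^{\mu b}$.

Since $m=e^{\ell-1}$ and $\ell/2\le e^{\ell/2-1}$, we have $\ell/m\le2\mu$, and so $n_0\le1+2\mu cr$. Therefore,
\[
\PP(Y\ge r/2\mid\mathcal G_{u_0})\le e^{-\mu r/4}\,2^{n_0}e^{\mu cr}\le2e^{-\mu r(1/4-3c)}\le2e^{-\mu r/5}.
\]
Finally, $\mu=(em)^{-1/2}\ge(4er)^{-1/2}$, so that $\mu r/5\ge\sqrt r/17$. Adding~\eqref{eq:count} proves the lemma.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:goal} for targeted promotions]
Let $r$ run over the powers of two $1,2,4,\dots$ that do not exceed~$R/2$, and let $\omega_r:=cr/(2v_r)$. Let $\mathcal B_r$ be the event that by time~$t$ there is an $r$-crossing over which $\Phi$ increases by less than~$\omega_r$.

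Such a crossing lies in a clock interval $(icr/2,(i+2)cr/2)$, $i\ge0$, that begins before the real time~$t$. Whether an interval begins before~$t$ is known at its beginning, and there are at most $1+\Phi(t)/\omega_r$ such intervals. By Lemma~\ref{lem:cross},
\[
\PP(\mathcal B_r)\le\eta_r\big(1+\E\Phi(t)/\omega_r\big).
\]

On $\mathcal E$, the chain to~$o$ contains an $r$-crossing for each~$r$. It ends at the first visit to distance~$r$, and starts at the last earlier visit to distance~$2r$. These crossings occupy disjoint time intervals. Hence, on $\mathcal E$ we have $\sum_r\omega_r\le\Phi(t)+\sum_r\omega_r{\bf1}_{\mathcal B_r}$, and so
\[
\PP(\mathcal E)\sum_r\omega_r\le\Big(1+\sum_r\eta_r\Big)\E\Phi(t)+\sum_r\eta_r\omega_r\le C(1+t).
\]
Here we used Lemma~\ref{lem:max} and the bound $v_r\ge q(1)/(1+\log4r)$.

By~\eqref{eq:Wprop}, the terms of~$\tau$ with indices in $[4r,8r)$ have a sum of at most $8r/v_r=16\omega_r/c$. These ranges cover all the indices from $4$ to~$R$, and each of the first three terms is at most $3/q(1)$. Therefore, $\tau\le C(1+\sum_r\omega_r)$, and~\eqref{eq:goal} follows.
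\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Call a node a \emph{seed} if it has a hit by time~$t_0$. The nodes are seeds independently, with probability $1-e^{-x}$, where $x:=\eps p(s_0)t_0$.

In the uniform case, set $s_q\equiv\sigma$ after time~$t_0$. The ball $B(o,R)$ contains no seed with probability at most $e^{-xV(R)}\le1/(xV(R))$. If it contains one, the product reaches~$o$ along a shortest path in a mean time of at most $\Delta R/q(\sigma)$. Markov's inequality gives the result, with $C=\Delta/\delta$. We now turn to targeted promotions.

\emph{Step 1: The paths.} Let $Z_0$ be the set of all nodes, and $r_0:=1$. For $n\ge1$, let $r_n:=2^{n-1}$, and let $Z_n$ be a maximal set of nodes with pairwise distances greater than~$2^n$. We choose it at time~$0$, greedily from independent uniform labels, as in Lemma~\ref{lem:max}. The balls of radius~$r_n$ around its nodes are disjoint. Hence, by~\eqref{eq:mtp},
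\begin{equation}\label{eq:density}
\PP(o\in Z_n)\le\frac1{V(r_n)}\quad(n\ge1),\qquad\PP(o\in Z_0)=1\le\frac{\Delta+1}{V(r_0)}.
\end{equation}
Each $z\in Z_n$ chooses uniformly a nearest node of $Z_{n+1}$ as its parent, and a shortest path to it. We call this an \emph{$n$-path}. By maximality, its length is at most $2^{n+1}\le4r_n$.

Let $n_1\ge1$ be minimal with $r_{n_1}\ge R$. Let $\mathcal C$ be the set of nodes of~$Z_0$ that have the same ancestor in $Z_{n_1}$ as~$o$. If each node sends to this ancestor the reciprocal of the size of its class, then~\eqref{eq:mtp} gives $\E[1/|\mathcal C|]\le\PP(o\in Z_{n_1})\le1/V(R)$. Therefore,
\begin{equation}\label{eq:noseed}
\PP(\mathcal C\text{ contains no seed})=\E e^{-x|\mathcal C|}\le\frac1{xV(R)}.
\end{equation}

After time~$t_0$, the promotion consists of $2n_1$ stages. It first treats the $n$-paths in the direction of the parents, for $n=0,\dots,n_1-1$. It then treats them in the opposite direction, for $n=n_1-1,\dots,0$. In each stage, all the $n$-paths are treated simultaneously, and the spending on overlapping paths is added.

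\emph{Step 2: A single stage.} Let $K\ge10$ be a constant, and set
\[
m:=m(r_n),\quad w:=\lceil\ell(r_n)\rceil,\quad H:=4\lceil m\rceil,\quad g:=\Big\lceil\frac{r_n}{\lceil m\rceil}\Big\rceil,\quad
S:=\frac{\sigma V(r_n)}{(\Delta+1)w},\quad v:=q(S).
\]
Then $w\le H\le8e^{w-1}\le8^w$ and $4r_n\le gH\le8r_n$.

The stage consists of $2g-1$ rounds, separated by pauses of length~$D$. In a round, the firm takes $H$ consecutive nodes of the path, or fewer if the path ends, and divides them into consecutive blocks of $w$ nodes, the last of which may be shorter. It promotes the blocks in turn, each for a time $K\Delta w/v$, at the rate~$S$ per node. Every round is allotted the time for $\lceil H/w\rceil$ blocks.

The first round starts from the second node of the path. Each later round starts from the first node that was a nonadopter at the end of the previous round, if there is one. The pauses ensure that the promotion has delay~$D$. If $D=\infty$, then $g=1$, and no observation is needed. At most $w$ nodes per path are promoted at a time, and so $\bar s\le wS\,\PP(o\in Z_n)\le\sigma$ by~\eqref{eq:mtp} and~\eqref{eq:density}.

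\emph{Step 3: The probability of failure.} Suppose that the first node of a path is an adopter when its stage begins. If the node before the promoted block is an adopter, the first nonadopter in the block adopts at a rate of at least~$v/\Delta$. Hence, conditionally on the past, the block fails to adopt in its allotted time with probability at most
\[
\PP\big(\mathrm{Poisson}(Kw)<w\big)\le(2e^{-K/2})^w .
\]
A round has at most $8^w$ blocks, and so it fails with conditional probability at most $(16e^{-K/2})^w$. After $g$ successful rounds, the whole path has adopted. Therefore, the stage fails on this path with probability at most
\[
\binom{2g-1}g(16e^{-K/2})^{gw}\le(64e^{-K/2})^{gw}.
\]
We have $gw\ge1$ and $gw\ge(1+\log g)(1+\log m)\ge1+\log(r_n/2)$. Thus, $gw\ge(n+1)/3$.

If $\mathcal C$ contains a seed, choose one at time~$t_0$. Then $o$ adopts if the stages succeed on the $n_1$ paths from this seed to the common ancestor, and on the $n_1$ paths from there to~$o$. The probability of a failure is at most $2\sum_{n\ge0}(64e^{-K/2})^{(n+1)/3}$, which is below~$\delta$ for a large $K=K(\delta)$. Together with~\eqref{eq:noseed}, this gives the required adoption level.

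\emph{Step 4: The duration.} A round lasts at most $2K\Delta H/v$. There are pauses only if $g\ge2$. In that case $m<r_n$, and so $Dv\le Dq(\sigma V(r_n))\le m\le H$ by~\eqref{eq:W}. Since $w\le2\ell(r_n)$, the duration of the stage is at most
\[
2g\cdot\frac{3K\Delta H}v\le\frac{48K\Delta r_n}v\le96K\Delta(\Delta+1)\frac{r_n}{q(\sigma W_\sigma(r_n))}.
\]
For $n=0,1$, the last fraction is the first term of~$\tau$. For $2\le n<n_1$, we have $r_n<R$, and by~\eqref{eq:Wprop} the fraction is at most four times the sum of the terms with indices in $(r_n/2,r_n]$. Hence, the stages last at most $C\tau(\sigma,R)$ in total.\qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

On an infinite network, $V(r)\ge r\ge\ell(r)$, and so $W_\sigma\ge1$. Therefore, under~\eqref{eq:sqrt},
\[
\tau(\sigma,R)\asymp\frac{\Lambda(\sigma,R)}{\sqrt\sigma},\qquad\Lambda(\sigma,R):=\sum_{r=1}^RW_\sigma(r)^{-1/2}.
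\]
Let $R_\sigma\ge1$ be minimal with $\eps\sqrt\sigma\,V(R_\sigma)\ge1$. Call $\sigma\ge1$ \emph{sufficient} if $\Lambda(\sigma,R_\sigma)^2\le\sigma$, and let $\sigma_*$ be the infimum of the sufficient values.

\begin{lemma}\label{lem:sigma}
For targeted and for uniform promotions, $\gamma_\alpha\asymp\sigma_*$, uniformly in $\eps$ and~$D$.
\end{lemma}
\begin{proof}
Let $\sigma$ be sufficient. Fix $0<t_0\le T/2$ and $\delta>0$ such that $\alpha':=e^{-2\theta t_0}(1-2\delta)>\alpha$. Apply Theorem~\ref{thm:lower} with $R=R_\sigma$ and with both spending rates equal to~$\lambda\sigma$. By~\eqref{eq:Wprop},
\[
\eps p(\lambda\sigma)t_0V(R)\ge b_pt_0\sqrt\lambda,\qquad
\tau(\lambda\sigma,R)\le\frac1{b_q}\sqrt{\frac{1+\log\lambda}\lambda}.
\]
For a large constant~$\lambda$, the promotion ends by time $2t_0$, and $f(2t_0)\ge1-2\delta$. Thus, $\Pi\ge\alpha'\gamma-2\lambda\sigma t_0$, and so $\gamma_\alpha\le C\sigma_*$.

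Conversely, let $\gamma\ge1$ and $\Pi^{\rm opt}\ge\alpha\gamma$. By Lemma~\ref{lem:profit}, applied with $\alpha/2$, and by Theorem~\ref{thm:upper}, there is $\sigma=C\gamma\ge1$ such that
\[
\frac\alpha4\le C_1\sqrt\sigma\Big(\eps V(R)+\frac1{\Lambda(\sigma,R)}\Big),\qquad R\ge1.
\]
We claim that $\lambda\sigma$ is sufficient for a large constant~$\lambda$. This is clear if $R_{\lambda\sigma}=1$. Otherwise, take $R=R_{\lambda\sigma}-1$, for which $\eps\sqrt\sigma V(R)<\lambda^{-1/2}$. For large~$\lambda$, it follows that $\Lambda(\sigma,R)\le8C_1\sqrt\sigma/\alpha$. By~\eqref{eq:Wprop},
\[
\Lambda(\lambda\sigma,R+1)\le1+\frac{8C_1}\alpha\sqrt{(1+\log\lambda)\sigma}\le\sqrt{\lambda\sigma}.
\]
Hence, $\sigma_*\le C\lambda\gamma_\alpha$.
\end{proof}

It remains to evaluate~$\sigma_*$. We write $R=R_\sigma$ and $\Lambda=\Lambda(\sigma,R_\sigma)$.

\emph{Uniform promotions.} Here $\Lambda=R$, which does not involve~$D$. For bounded $\sigma$ we have $R\to\infty$ as $\eps\to0$, and so $\sigma_*\to\infty$. If $d<\infty$, then $R\asymp1+(\eps\sqrt\sigma)^{-1/d}$, which gives $\sigma_*\asymp\eps^{-2/(d+1)}$. If $V$ grows exponentially, then $R\asymp1+\log^+(1/(\eps\sqrt\sigma))$, which gives $\sigma_*\asymp L^2$.

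\emph{Targeted promotions, $d\ge3$.} Here $\Lambda\le\sum_{r\ge1}\sqrt{(1+\log r)/V(r)}<\infty$, and so $\sigma_*\asymp1$.

\emph{Targeted promotions, $d=2$.} Let $1\le\sigma\le L^4$ and $\kappa:=\min\{1,D\sqrt\sigma\}$. Since $q(\sigma V(r))\asymp r\sqrt\sigma$, we have $\ell(r)\asymp1+\log^+(\kappa r)$. Therefore,
\[
\Lambda\asymp\sum_{r=1}^R\frac{\sqrt{1+\log^+(\kappa r)}}r\asymp\log R+\big(\log^+(\kappa R)\big)^{3/2}.
\]
In this range of~$\sigma$, $\log R=L/2+O(\log L)$ and $\log^+(\kappa R)=J_{1/2}+O(\log L)$. Hence, $\Lambda^2\asymp L^2+J_{1/2}^3$ throughout the range. This quantity is $O(L^3)$, and so it is the order of~$\sigma_*$.

\emph{Targeted promotions, $d=1$.} Since $\ell$ is nondecreasing, and by~\eqref{eq:Wprop}, $\Lambda^2\asymp R\,\ell(R)$. Write $\sigma=\eps^{-2/3}x$. Since $R$ is at least a constant multiple of $1/(\eps\sqrt\sigma)$, sufficiency requires that $x\ge c_0$, for a constant $c_0>0$. For $c_0\le x\le L$,
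\[
R\asymp\eps^{-2/3}x^{-1/2},\qquad q(\sigma V(R))\asymp\eps^{-2/3}x^{1/4},
\]
and so
\[
\ell(R)=J_{2/3}+O(1+|\log x|),\qquad\Lambda^2/\sigma\asymp\ell(R)\,x^{-3/2}.
\]
Thus, in this range, sufficiency implies that $J_{2/3}=O(x^{3/2})$. Conversely, a large constant multiple of $J_{2/3}^{2/3}=O(L^{2/3})$ lies in this range and gives a sufficient~$\sigma$. Hence, $\sigma_*\asymp(J_{2/3}/\eps)^{2/3}$.\qed

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

We first show that $\Sigma_D=\infty$ implies that $\tau(\sigma,\infty)=\infty$ for all $\sigma\ge1$. For $D=0$, this follows from $q(\sigma s)\le\sigma q(s)$. Let $D>0$, and suppose that $\tau(\sigma,\infty)<\infty$. Then the nonincreasing sequence $1/q(\sigma V(r))$ is summable, and so $q(\sigma V(r))/r\to\infty$. Therefore, $m(r)=r$ for all large~$r$. For these~$r$, the terms of $\Sigma_D$ are at most $\sigma$ times those of~$\tau$, and so $\Sigma_D<\infty$. For uniform promotions, $\tau(\sigma,\infty)=\infty$ trivially.

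Now suppose that in one of these cases, $\Pi^{\rm opt}>\alpha\gamma$ along a sequence $\eps\to0$, for some $\alpha,\gamma>0$. By Lemma~\ref{lem:profit} and Theorem~\ref{thm:upper}, there is a fixed~$\sigma$ such that
\[
\frac\alpha2\le\eps p(\sigma)t_1V(R)+\frac{C(1+t_1)}{\tau(\sigma,R)},\qquad R\ge1.
\]
Letting $\eps\to0$ and then $R\to\infty$ gives a contradiction.

Finally, let $\Sigma_D<\infty$, so that $q$ is unbounded. We have $W_\sigma(r)=V(r)$ for $D=0$, and $W_\sigma(r)\ge V(r)/(1+\log r)$ for all~$D$. By dominated convergence, $\tau(\sigma,\infty)\to0$ as $\sigma\to\infty$. Fix $0<t_0\le T/2$ with $e^{-2\theta t_0}\ge1-\delta/3$, and apply Theorem~\ref{thm:lower} with $s_0=0$ and $\delta/3$. Choose $\sigma$, independently of $\eps$ and~$\gamma$, so that $C\tau(\sigma,\infty)\le t_0$. Then choose $R$ so that $\eps p(0)t_0V(R)\ge3/\delta$. The resulting promotion earns at least $(1-\delta)\gamma-\sigma t_0$.\qed

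\end{document}
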